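# Stability of function extension on directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Directed graph; Asymmetric kernel; Nyström extension; Lebesgue constant; Learning curve

## Abstract

Nyström extension on a directed graph with affinity matrix $K$ expands a function in the first $\delta$ eigenvectors of $KK^T$. The cut-off $\delta$ is meant to keep the extension stable. In this paper, we determine how stability depends on $\delta$ when the graph is acyclic, in the sense that a positive semi-definite kernel is kept in one direction only. The answer is the same for all kernels, manifolds and sampling densities. For $n$ random points, the squared norm of the extension operator is at most $(1+o(1))\log n$ for all $\delta\le n$, and the constant one is optimal. The spectrum of $KK^T$ follows a universal law. Label noise of variance $\sigma^2$ adds $\sigma^2\delta/n+o(1)$ to the error at a new point, uniformly up to exact interpolation. For Gaussian kernels the remainder is $1/n$ up to logarithmic factors. The proofs use a random Riccati equation and a comparison of resolvents, and require no assumption on the eigenfunctions.

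## 1. Introduction

A standard way to extend an empirical function is to expand it in eigenvectors of a kernel matrix and to extend each eigenvector by the Nyström formula [1]. The formula divides by the eigenvalue, so the expansion is truncated. For directed graphs, Perrault-Joncas and Meilă [2] introduced a manifold model with an asymmetric kernel. Mousazadeh and Cohen [3] then proposed an extension based on $KK^T$, which needs only the outgoing affinities of the new point. Other methods for asymmetric kernels are developed in [4–6].

In [3] the number $\delta$ of retained eigenvectors is to be chosen on grounds of stability. This choice is said to depend on the manifold and the function, and is left to cross validation. One experiment there uses a striking kernel on the square $[-1,1]^2$: a Gaussian that is set to zero unless the target of the edge lies to the right of its source. The resulting graph is acyclic, apart from self-loops, and falls outside the smooth model analysed in [3]. Nevertheless the extension performs well. This raises the question that we study: *on such a graph, how much stability is lost with each additional eigenvector?*

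For related methods, a cut-off comparable to $n$ is problematic. The standard stability guarantee for least squares on $\delta$ fixed features requires $\delta\lesssim n/\log n$ and a bound on the Christoffel function [7]. The expected excess risk of that method is at least $\sigma^2\delta/(n-\delta+1)$ for every design distribution [8]. For symmetric kernels, Li et al. [9] obtained exact error curves away from interpolation. They assume power-law eigenvalues, regular eigenfunctions and an analytic filter, which excludes a sharp cut-off. At interpolation, a Gaussian-design ansatz predicts that the risk of a Gaussian kernel of fixed width diverges [10,11].

Triangular parts of Gram matrices are familiar from another subject. They describe one sweep of the Kaczmarz algorithm [12,13], and Li and Hiratani [14] recently used them to express online kernel regression in closed form. The associated energy identities [13,15–17] control errors *at the sample points*. They do not by themselves bound the extension operator on the rest of the manifold, or describe its spectral truncations. Decay of order $1/j$ for the singular values of triangular truncations belongs to the classical theory of Volterra operators [18]. The constant kernel appears as an example of directed graph filtering in [19].

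We prove three results for arbitrary kernels of this one-way type. The first is a sharp logarithmic bound on the extension operator, with no dependence on dimension, bandwidth or density. The second is a universal law for the eigenvalues and for the norms of the extended eigenvectors. The third is the resulting risk curve, which is asymptotically the straight line $\sigma^2\delta/n$ up to and including $\delta=n$. To our knowledge these results are new.

Section 2 formulates the problem and states the results. Section 3 treats examples, including the kernel of [3], and Section 4 concludes. The two longer proofs are in the appendices.

## 2. Problem formulation, stability and function extension

Let $(\mathcal M,\mu)$ be a probability space, for instance a manifold with a sampling density. Let
$$h(x,y)=\langle\phi(x),\phi(y)\rangle,\qquad \|\phi(x)\|=1,$$
where $\phi$ is a measurable map into a real separable Hilbert space $\mathcal H$. The direction is given by a function $t:\mathcal M\to[0,1]$ that is uniformly distributed under $\mu$. We call $t(x)$ the time of $x$. Any real function with an atomless distribution can be brought to this form by a monotone change of variable. The asymmetric kernel is
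$$k(x,y)=h(x,y)\,\mathbf 1\{t(y)\le t(x)\}.\tag{1}$$
The kernel in Eq. (42) of [3] is the case in which $h$ is Gaussian, $\mu$ is uniform on the square, and $t$ is a decreasing affine function of the first coordinate.

Let $X=\{x_1,\dots,x_n\}$ be an independent sample from $\mu$. We index it so that the times $t_i=t(x_i)$ increase, and put $t_0=0$, $t_{n+1}=1$. The matrix $K=(k(x_i,x_j))$ is lower triangular with unit diagonal. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $S=KK^T$, and let $\psi_1,\dots,\psi_n$ be any measurable choice of orthonormal eigenvectors. With $\mathbf k(x)=(k(x,x_i))_{i\le n}$, the extensions of an eigenvector and of a data vector $y\in\mathbb R^n$ are
$$\bar\psi_j(x)=\frac1{\lambda_j}\mathbf k(x)^TK^T\psi_j,\qquad
\mathcal E_\delta y=\sum_{j\le\delta}\langle\psi_j,y\rangle\,\bar\psi_j.\tag{2}$$
These are Eqs. (32)–(37) of [3], with integrals replaced by sums over the sample. We do not include the degree normalizations of the tabulated algorithms in [3].

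We write $|\cdot|$ for the Euclidean norm, $\|y\|_n^2=|y|^2/n$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. A function is identified with its vector of sample values when a matrix or $\mathcal E_\delta$ acts on it. The letter $C$ denotes absolute constants, and $O_P$, $o_P$ have their usual meaning in probability.

Let $P_\delta$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_\delta$, and define
$$b(x)=K^{-T}\mathbf k(x),\qquad W=n\int b(x)b(x)^T\,d\mu(x).$$
Since $K^T\psi_j=\lambda_jK^{-1}\psi_j$, we have
$$\bar\psi_j(x)=\langle b(x),\psi_j\rangle,\qquad \mathcal E_ny(x)=\mathbf k(x)^TK^{-1}y,\qquad \mathcal E_\delta=\mathcal E_nP_\delta.\tag{3}$$
In particular, $\mathcal E_ny$ interpolates $y$.

### 2.1. Structure of the affinity matrix

Put $\phi_i=\phi(x_i)$, and let $\Pi_i$ be the orthogonal projection of $\mathcal H$ onto $\phi_i^\perp$. Define $\Phi:\mathcal H\to\mathbb R^n$ by $(\Phi w)_i=\langle\phi_i,w\rangle$, and set
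$$G=\Phi\Phi^*,\qquad U=I-K^{-1},\qquad D=I-U^TU,\qquad D_*=I-UU^T.$$
The matrix $U$ is strictly lower triangular. The first lemma collects known facts about the Kaczmarz algorithm [12,13].

**Lemma 1.** *(a) We have $D=K^{-T}GK^{-1}$ and $D_*=K^{-1}GK^{-T}$. Consequently $0\preceq D,D_*\preceq I$, and*
$$\|U\|\le1,\qquad \|K^{-1}\|\le2,\qquad \|K^{-1}\Phi\|\le1.$$

*(b) Given $y\in\mathbb R^n$, let $w_0=0$ and*
$$w_i=\Pi_iw_{i-1}+y_i\phi_i.\tag{4}$$
*Then $(Uy)_i=\langle\phi_i,w_{i-1}\rangle$, and $\mathcal E_ny(x)=\langle\phi(x),w_i\rangle$ for $t_i\le t(x)<t_{i+1}$. In particular, $U_{ji}=\langle\phi_j,\Pi_{j-1}\cdots\Pi_{i+1}\phi_i\rangle$ for $j>i$.*

**Proof.** By (1), $K+K^T=I+G$. Hence $D=K^{-T}(K+K^T-I)K^{-1}=K^{-T}GK^{-1}$, and likewise for $D_*$. The rest of (a) follows from $G=\Phi\Phi^*\succeq0$.

For (b), let $c=K^{-1}y$ and $w_i=\sum_{j\le i}c_j\phi_j$. Row $i$ of $Kc=y$ reads $c_i=y_i-\langle\phi_i,w_{i-1}\rangle$, which is (4). The remaining claims follow from $Uy=y-c$ and (3). □

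The eigenvalues of $\int\phi\otimes\phi\,d\mu$ sum to one. The nonzero ones are those of the integral operator with kernel $h$. Let $\tau_r$ be their sum after the $r$ largest are removed, so that $\tau_r\to0$. Projecting $\phi$ onto the leading $r$ eigenvectors splits $G$ into positive semi-definite parts:
$$G=G_1+G_2,\qquad \operatorname{rank}G_1\le r,\qquad g:=\tfrac1n\operatorname{tr}G_2,\qquad \mathbb Eg=\tau_r.\tag{5}$$
By Lemma 1, each of $D$ and $D_*$ is the sum of two positive semi-definite matrices, one of rank at most $r$ and one of trace at most $4ng$. Since $D_*\preceq I$,
$$\operatorname{tr}D_*\le r+4ng.\tag{6}$$

The next lemma transfers this information to points outside the sample.

**Lemma 2.** *(a) For almost every $x$, the vector $b=b(x)$ satisfies $|b|\le1$ and*
$$2|\langle b,U^{m+1}b\rangle|\le1-|b|^2+\langle b,U^mD_*(U^T)^mb\rangle,\qquad m\ge0.$$

*(b) The quantity $\beta=1-\int|b|^2d\mu$ satisfies $\mathbb E\beta\le r/n+4\tau_r$ for every $r$.*

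*(c) $\mathbb E\|W\|_2^2\le2n$.*

**Proof.** (a) Add $x$ to the sample, assuming $t(x)\notin\{t_i\}$, and mark the enlarged matrices by a tilde. Let $e$ be the coordinate vector of $x$, and pad vectors of $\mathbb R^n$ with a zero in this coordinate. By Lemma 1(b), $\tilde U^Te=b$, and $b$ is supported on points earlier than $x$. For every $v$ with such support, $\tilde U^Tv=U^Tv$. Therefore
$$\langle e,\tilde D_*e\rangle=1-|b|^2,\qquad
\langle e,\tilde D_*v\rangle=-\langle b,U^Tv\rangle,\qquad
\langle v,\tilde D_*v\rangle=\langle v,D_*v\rangle.$$
Take $v=(U^T)^mb$ and use $\tilde D_*\succeq0$.

(b) If $x$ is drawn from $\mu$, the $n+1$ unsorted points are exchangeable. Hence $\mathbb E\beta=\mathbb E\operatorname{tr}\tilde D_*/(n+1)$, and (6) applies.

(c) Run (4) from an arbitrary $w_0$, and let $B_i:\mathcal H\oplus\mathbb R^n\to\mathcal H$ be the map $(w_0,y)\mapsto w_i$. It does not involve $y_{i+1},\dots,y_n$. Induction therefore gives $B_iB_i^*=I$ and $B_jB_i^*=\Pi_j\cdots\Pi_{i+1}$ for $j>i$.

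For $t_i\le t(x)<t_{i+1}$ put $p(x)=B_i^*\phi(x)$. Its $\mathbb R^n$ component is $b(x)$. Thus the kernel $\Gamma(x,x')=\langle p(x),p(x')\rangle$ dominates $\langle b(x),b(x')\rangle$ in the positive semi-definite order, and so
$$\|W\|_2^2=n^2\iint\langle b(x),b(x')\rangle^2\,d\mu\,d\mu\le n^2\iint\Gamma^2\,d\mu\,d\mu.$$
Now add both $x$ and $x'$ to the sample. If $t(x)<t(x')$, Lemma 1(b) identifies $\Gamma(x,x')$ with the $(x',x)$ entry of the enlarged matrix $\tilde U$. By exchangeability,
$$\mathbb E\,\Gamma(x,x')^2=\frac{2\,\mathbb E\|\tilde U\|_2^2}{(n+2)(n+1)}\le\frac2{n+1}.\qquad\square$$

### 2.2. Stability of the extension

We measure stability by the squared $L^2$ Lebesgue constant, maximized over all cut-offs:
$$\Lambda_n=\max_{\delta\le n}\ \sup_{y\ne0}\frac{\|\mathcal E_\delta y\|_\mu^2}{\|y\|_n^2}=\|W\|.$$
It bounds the effect of every perturbation of the labels, including one chosen after seeing the whole sample. Lemma 2 gives only $\Lambda_n=O_P(\sqrt n)$. Our first main result gives the sharp bound.

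**Theorem 3.** *For every kernel (1), every $n\ge1$, $u>0$ and $0<\alpha<1$, with probability at least $1-2e^{-u}$,*
$$\Lambda_n\le\frac{\log(n+1)+u+2}{1-\alpha}+\frac{2u}{\alpha^2}.\tag{7}$$
*In particular, $\Lambda_n\le(1+o_P(1))\log n$.*

*Conversely, if $|h|\ge h_0>0$, then $\Lambda_n\ge(h_0^2-o_P(1))\log n$. If $\mathcal M=[0,1]$, $t(x)=x$ and $h$ is continuous, then $\Lambda_n/\log n\to1$ in probability.*

The proof is given in Appendix A. Since (7) contains no feature of the model, it also holds when the bandwidth or the dimension varies with $n$.

### 2.3. Eigenvalues and extended eigenvectors

By Lemma 1, $\lambda_j\ge1/4$. We may therefore write
$$\lambda_j=\frac1{4\sin^2(\theta_j/2)},\qquad 0<\theta_1\le\dots\le\theta_n\le\pi.$$
The response of $\mathcal E_\delta$ to white noise is measured by
$$V_n(\delta)=\sum_{j\le\delta}\|\bar\psi_j\|_\mu^2.$$
On the sample, each eigenvector has $\|\psi_j\|_n^2=1/n$. The next theorem shows that the extensions have the same size on average, in every part of the spectrum.

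**Theorem 4.** *For every kernel (1), the quantity*
$$\Delta_n=\max_{1\le\delta\le n}\left(\Big|\frac{\theta_\delta}{\pi}-\frac\delta n\Big|+\Big|V_n(\delta)-\frac\delta n\Big|\right)$$
*tends to zero in probability. Moreover,*
$$\Delta_n=O_P\Big(\log^2n\cdot\min_{r\ge1}\big(r/n+\tau_r^{1/3}\big)\Big).\tag{8}$$

The proof is given in Appendix B. The theorem says that $S^{-1}$ has the limiting spectrum of the Laplacian of a path, whatever the dimension of $\mathcal M$. This is an effect of the direction. By (5), the symmetric part $(I+G)/2$ of $K$ has all but $o_P(n)$ of its eigenvalues in any fixed neighbourhood of $1/2$.

### 2.4. Error of function extension

Let $f\in L^2(\mu)$ and $y_i=f(x_i)+\xi_i$. Assume that, given $X$, the noise has mean zero and covariance $\sigma^2I$. By (2), the risk is
$$\mathcal R_n(\delta):=\mathbb E\big[\|\mathcal E_\delta y-f\|_\mu^2\,\big|\,X\big]
=\|\mathcal E_\delta f-f\|_\mu^2+\sigma^2V_n(\delta).\tag{9}$$
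To bound the first term, put $f_w=\langle\phi(\cdot),w\rangle$ and
$$A_f(s)=\inf_{w\in\mathcal H}\big(\|f-f_w\|_\mu^2+s\|w\|^2\big).$$
We need one more lemma. Its first inequality is a case of the classical weak-type bound for triangular truncation [18]. We set $\lambda_{n+1}=0$.

**Lemma 5.** *We have $\lambda_j^{1/2}\le4n/j$. For every $w\in\mathcal H$ and $0\le\delta\le n$,*
$$\|(I-P_\delta)f\|_n^2\le2\|f-f_w\|_n^2+4n^{-1}\lambda_{\delta+1}^{1/2}\|w\|^2.$$

**Proof.** Let $s=\lambda_j^{1/2}$ and $M=K(K+sI)^{-1}$. For $v=(K+sI)c$,
$$\langle Mv,v\rangle=|Kc|^2+s\langle Kc,c\rangle\ge|Mv|^2.$$
Hence $\|M\|_2^2\le\operatorname{tr}M=n/(1+s)$. On a $j$-dimensional space of vectors $c$ we have $|Kc|\ge s|c|$, and thus $|Mv|\ge|v|/2$. It follows that $j/4\le n/(1+s)$, which proves the first claim.

Since $G\preceq K+K^T$, we also have $\|(I-P_\delta)\Phi\|^2\le2\|(I-P_\delta)K\|=2\lambda_{\delta+1}^{1/2}$. The second claim follows by writing $f=(f-f_w)+\Phi w$ on the sample. □

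**Theorem 6.** *(a) We have $\mathbb E\|\mathcal E_nf-f\|_\mu^2\le5A_f(1/n)$. If $A_f(s)\to0$ as $s\to0$, then $\mathbb E\mathcal R_n(n)\to\sigma^2$.*

*(b) For any deterministic sequence $1\le m=m_n\le n$,*
$$\max_{m\le\delta\le n}\|\mathcal E_\delta f-f\|_\mu^2
=O_P\Big(A_f(1/m)+A_f\big(\min\{1/m,n^{-1/4}\}\big)\log n\Big).$$

*(c) If $A_f(s)=o(1/\log(1/s))$ as $s\to0$, then for every such sequence with $m_n\to\infty$,*
$$\max_{m_n\le\delta\le n}\Big|\mathcal R_n(\delta)-\sigma^2\frac\delta n\Big|\longrightarrow0\quad\text{in probability}.\tag{10}$$

**Proof.** (a) Add a random point $x$ as in Lemma 2. Then $f(x)-\mathcal E_nf(x)=\langle e,\tilde K^{-1}f\rangle$. By exchangeability, its mean square is $\mathbb E|\tilde K^{-1}f|^2/(n+1)$. On the enlarged sample, Lemma 1 gives
$$|\tilde K^{-1}f|^2\le(2|f-f_w|+\|w\|)^2\le5\big(|f-f_w|^2+\|w\|^2\big).$$
This proves the bound. The limit follows from (9), $V_n(n)=1-\beta$ and Lemma 2(b).

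(b) Let $\delta^*$ be the number of eigenvalues exceeding $n^{3/2}$. We first show that no logarithm is lost on the range of $P_{\delta^*}$. Put
$$N=n\int\mathbf k\mathbf k^Td\mu-K^TK.$$
With the points in their unsorted order, $(K^TK)_{ij}=\sum_lk(x_l,x_i)k(x_l,x_j)$. All terms are bounded by one. Given $x_i$ and $x_j$, all but at most two of them are independent with mean $\int k(x,x_i)k(x,x_j)d\mu(x)$. Hence $\mathbb EN_{ij}^2\le n+16$, and $\|N\|\le\|N\|_2=O_P(n^{3/2})$.

If $v$ is in the range of $P_{\delta^*}$ and $c=K^{-1}v$, then $|c|^2\le n^{-3/2}|v|^2$. Therefore
$$n\|\mathcal E_nv\|_\mu^2=|v|^2+c^TNc\le\big(1+n^{-3/2}\|N\|\big)|v|^2.$$
Split $(I-P_\delta)f$ by $P_{\delta^*}$. Simultaneously for all $\delta\ge m$,
$$\|\mathcal E_nf-\mathcal E_\delta f\|_\mu^2\le O_P(1)\,\|(I-P_m)f\|_n^2+2\Lambda_n\|(I-P_{\max\{m,\delta^*\}})f\|_n^2.$$
By Lemma 5,
$$\mathbb E\|(I-P_m)f\|_n^2\le16A_f(1/m),\qquad \mathbb E\|(I-P_{\delta^*})f\|_n^2\le4A_f(n^{-1/4}).$$
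Markov's inequality, Theorem 3 and part (a) now give (b).

(c) Combine (b), (9) and Theorem 4. □

Part (a) is the standard online loss bound [15] combined with exchangeability. It shows that the interpolant predicts a fresh noisy label with mean square error tending to $2\sigma^2$, as the nearest neighbour rule does [20]. Parts (b) and (c) concern intermediate cut-offs, where $P_\delta$ depends on the whole sample and the online argument does not apply.

Under the hypothesis of (c), every choice with $\delta\to\infty$ is consistent for noiseless labels. For $\sigma>0$, such a choice is consistent exactly when $\delta/n\to0$.

## 3. Examples

In the first example, let $h\equiv1$. Then $\mathcal E_n$ copies the label of the nearest earlier point, and $W$ is diagonal with entries $n(t_{i+1}-t_i)$. Here $S_{ij}=\min(i,j)$, so $\theta_j=(2j-1)\pi/(2n+1)$ and the eigenvectors are deterministic. Hence $\mathbb EV_n(\delta)=\delta/(n+1)$ exactly. Theorem 3 says that, to leading order, no kernel is less stable than this one. Theorem 4 says that every kernel has the same limiting spectrum and noise response.

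In the second example, let $h(x,y)=\exp(-|x-y|^2/\epsilon^2)$ with $\epsilon$ fixed, and let $\mu$ have compact support in $\mathbb R^\ell$. Expand
$$h(x,y)=e^{-(|x|^2+|y|^2)/\epsilon^2}\sum_{j\ge0}\frac{(2\,x\cdot y/\epsilon^2)^j}{j!}.$$
The terms with $j<q$ form a kernel of rank at most $q^\ell$. The remainder is positive semi-definite, and its diagonal is at most $c^q/q!$, where $c$ depends on $\epsilon$ and the support. Thus $\tau_{q^\ell}\le c^q/q!$. Taking $q=\lceil\log n\rceil$ in (8) gives
$$\max_{\delta\le n}|nV_n(\delta)-\delta|=O_P(\log^{\ell+2}n).\tag{11}$$
The variance is therefore $\sigma^2(\delta/n)(1+o_P(1))$ as soon as $\delta\gg\log^{\ell+2}n$.

For this kernel, (10) holds for every $f\in C^1(\mathbb R^\ell)$. To see this, assume without loss of generality that $f$ has compact support. Convolve it with $\Omega^\ell\chi(\Omega\,\cdot)$, where $\chi$ is an even Schwartz function of integral one whose Fourier transform is supported in the unit ball. The uniform error is $o(1/\Omega)$. By the Fourier formula for the Gaussian reproducing kernel norm, the convolution equals some $f_w$ with $\|w\|^2=O(e^{\epsilon^2\Omega^2/4})$. The choice $\Omega^2=2\epsilon^{-2}\log(1/s)$ yields $A_f(s)=o(1/\log(1/s))$. By density, the limit in Theorem 6(a) holds for every $f\in L^2(\mu)$.

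This covers the kernel and the smooth test function in the second experiment of [3]. In that setting $\Lambda_n$ has exact order $\log n$, the remainder in (11) is $O_P(\log^4n)$, and the risk follows (10).

The last example shows that the hypothesis of Theorem 6(c) cannot be weakened to $A_f(s)=O(1/\log(1/s))$. It uses the freedom to choose a basis in a multiple eigenspace. Let $\mathcal M=\mathbb N\times[0,1]$ carry a product measure, with $t$ the second coordinate. Call the sets $\{i\}\times[0,1]$ cells, and let $h$ be one within a cell and zero between cells.

For $l\ge2$ put $n_l=2^{4^l}$ and $L_l=\log n_l$. For each $l$ take $\lfloor n_l/L_l\rfloor$ small cells of mass $1/n_l$, and $\sqrt{n_l}$ large cells of mass $L_l/(4n_l)$. Put the remaining mass in one further cell. If $f$ is the indicator of all small cells, then
$$A_f(s)\le\sum_lL_l^{-1}\min(1,sn_l)=O(1/\log(1/s)),$$
as one sees by splitting the sum at $n_l=s^{-1/2}$.

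Take $n=n_l$ and $L=L_l$, and consider the cells of level $l$. The expected number of singly occupied small cells is asymptotic to $n/(eL)$. The expected number of large cells occupied by a single point, of time below $1/2$, is asymptotic to $n^{1/4}L/8$. In both cases, the joint probability for two cells is asymptotic to the product of their probabilities. By Chebyshev's inequality, with probability tending to one there are at least $n/(3L)$ cells of the first kind and at least one of the second.

Let $v$ be the normalized indicator of the points in the cells of the first kind. Let $v'$ be the coordinate vector of the point in one cell of the second kind. Then $(v+v')/\sqrt2$ is an eigenvector of $S$ with eigenvalue one, and we include it in the basis as $\psi_\delta$. Since $\theta_\delta=\pi/3$, Theorem 4 gives $\delta/n\to1/3$. However,
$$\|\mathcal E_\delta f-\mathcal E_{\delta-1}f\|_\mu^2=\langle\psi_\delta,f\rangle^2\,\|\bar\psi_\delta\|_\mu^2\ge\frac n{6L}\cdot\frac L{16n}=\frac1{96}.$$
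Thus (10) fails even for $\sigma=0$.

## 4. Conclusion

We have shown that, for one-way kernels, the stability of the Nyström extension based on $KK^T$ obeys universal laws. Arbitrary label errors are amplified in mean square by at most $(1+o_P(1))\log n$, even with no truncation. White noise costs $\sigma^2/n$ per eigenvector on average, throughout the spectrum. To leading order, the manifold and the function affect the choice of $\delta$ only through the bias.

The results concern acyclic graphs and the unnormalized extension (2). We have not treated graphs with cycles or degree normalization, and we do not claim that the remainder in (8) is optimal.

## Appendix A. Proof of Theorem 3

We encode the desired inequality in a Riccati equation, as is customary in $H^\infty$ filtering [16]. We then control its solution by a trace potential, in the spirit of matrix martingale inequalities [21]. The key point is a potential whose growth between sample points is cancelled in expectation, up to a constant rate, by its decrease at the sample points.

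*Reduction to finite dimension.* Replace $\phi$ by its normalized projection onto the first $m$ vectors of an orthonormal basis, using the first basis vector where this projection vanishes. These maps converge pointwise to $\phi$. For a fixed sample, the corresponding matrices $W$ converge by dominated convergence. By Fatou's lemma, it suffices to prove (7) when $\dim\mathcal H<\infty$.

*Arrival rate.* Let $\Sigma_s$ be the conditional expectation of $\phi\phi^T$ given $t=s$. It is positive semi-definite with trace one. Put
$$\rho_s=\frac{n-\#\{i:t_i<s\}}{1-s},\qquad\text{so that}\quad \mathbb E\rho_s=n.$$
Let $Y_s$ be a bounded measurable matrix function of $s$ and of the set of sample points with time less than $s$. Then
$$\mathbb E\sum_i\langle\phi_i,Y_{t_i}\phi_i\rangle=\mathbb E\int_0^1\rho_s\operatorname{tr}(Y_s\Sigma_s)\,ds.\tag{12}$$
Indeed, fix one unsorted sample point $x$, and let $Y'_s$ be the same function evaluated with $x$ omitted. It is independent of $x$, and equals $Y_s$ when $t(x)\ge s$. Hence
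$$\mathbb E\langle\phi(x),Y_{t(x)}\phi(x)\rangle=\int_0^1\mathbb E\operatorname{tr}(Y'_s\Sigma_s)\,ds
=\mathbb E\int_0^1\frac{\mathbf 1\{t(x)\ge s\}}{1-s}\operatorname{tr}(Y_s\Sigma_s)\,ds.$$
Summing over the points gives (12).

*The Riccati equation.* Fix $\gamma>2$. Starting from $Z_0=0$, define
$$\dot Z_s=\frac{\rho_s}\gamma(I+Z_s)\Sigma_s(I+Z_s)\quad\text{between sample times},\qquad Z_{t_i}=\Pi_iZ_{t_i-}\Pi_i.\tag{13}$$
For each sample the coefficients are bounded and measurable, because $\rho_s=0$ after $t_n$. The solution is therefore unique and absolutely continuous between jumps as long as it stays bounded. It is positive semi-definite, and jumps do not increase its norm.

Let $T$ be the first time at which $\|Z_{s-}\|=\gamma/2-1$, with $T=\infty$ if there is none in $[0,1]$. From time $T$ on, freeze $Z$ at $Z_{T-}$. We claim that on the event $T=\infty$,
$$\int\rho_{t(x)}\,(\mathcal E_ny(x))^2\,d\mu(x)\le\gamma|y|^2\qquad\text{for all }y\in\mathbb R^n.\tag{14}$$

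Let $w(s)=w_i$ for $t_i\le s<t_{i+1}$, with $w_i$ from (4), and put
$$J_s=\langle w(s),(I+Z_s)^{-1}w(s)\rangle=\max_{\zeta\in\mathcal H}\big[2\langle\zeta,w(s)\rangle-\langle\zeta,(I+Z_s)\zeta\rangle\big].$$
Between sample times, (13) gives
$$\dot J_s=-\gamma^{-1}\rho_s\langle w(s),\Sigma_sw(s)\rangle.$$
At time $t_i$, the operator $I+Z_{t_i}$ fixes $\phi_i$ and acts on $\phi_i^\perp$ as the compression of $I+Z_{t_i-}$. Hence, by (4),
$$J_{t_i}=y_i^2+\max_{\zeta\perp\phi_i}\big[2\langle\zeta,w_{i-1}\rangle-\langle\zeta,(I+Z_{t_i-})\zeta\rangle\big]\le y_i^2+J_{t_i-}.$$
Since $J_0=0$ and $J\ge0$, we obtain $\int_0^1\rho_s\langle w(s),\Sigma_sw(s)\rangle ds\le\gamma|y|^2$. By Lemma 1(b), this is (14).

*The potential.* Define
$$F(z)=\exp\Big(\frac{\gamma z}{1+z}\Big)-1,\qquad 0\le z\le\frac\gamma2-1.$$
Differentiation gives
$$(1+z)^2F'=\gamma(F+1),\qquad (1+z)^4F''=\gamma\big(\gamma-2(1+z)\big)(F+1).$$
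Thus $F$ is nonnegative and convex on this interval, with $F(0)=0$ and $F(\gamma/2-1)=e^{\gamma-2}-1$. Before $T$ and between sample times,
$$\frac d{ds}\operatorname{tr}F(Z_s)=\frac{\rho_s}\gamma\operatorname{tr}\big[(I+Z_s)^2F'(Z_s)\Sigma_s\big]
=\rho_s\big(1+\operatorname{tr}[F(Z_s)\Sigma_s]\big).\tag{15}$$
At a sample time $t_i<T$, write $Z=Z_{t_i-}$. Let $(\zeta_l)$ be an orthonormal basis of $\phi_i^\perp$ consisting of eigenvectors of $\Pi_iZ\Pi_i$. Jensen's inequality gives
$$\operatorname{tr}F(\Pi_iZ\Pi_i)=\sum_lF(\langle\zeta_l,Z\zeta_l\rangle)\le\sum_l\langle\zeta_l,F(Z)\zeta_l\rangle
=\operatorname{tr}F(Z)-\langle\phi_i,F(Z)\phi_i\rangle.\tag{16}$$

The matrix $Y_s=\mathbf 1\{s<T\}F(Z_{s-})$ is bounded and depends only on points with time less than $s$. By (15) and (16),
$$\operatorname{tr}F(Z_1)\le\int_0^1\rho_s\,ds+\int_0^1\rho_s\operatorname{tr}(Y_s\Sigma_s)\,ds-\sum_i\langle\phi_i,Y_{t_i}\phi_i\rangle.$$
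By (12), the last two terms cancel in expectation. Hence $\mathbb E\operatorname{tr}F(Z_1)\le n$, and
$$\mathbb P(T\le1)\le\frac n{e^{\gamma-2}-1}.$$
For $\gamma=\log(n+1)+u+2$, this is at most $e^{-u}$.

*Removal of the weight.* Put $L=2u/\alpha^2$. If $L\ge n$, then (7) follows from $|b|\le1$. Otherwise let $s_0=1-L/n$. The right-continuous version of $\rho_s/n$ is a martingale, and $L\rho_{s_0}/n$ is binomial with mean $L$. Doob's inequality for $\exp(-\alpha L\rho_s/n)$ gives
$$\mathbb P\Big(\inf_{s\le s_0}\rho_s<(1-\alpha)n\Big)\le\exp\big(L[\alpha(1-\alpha)+e^{-\alpha}-1]\big)\le e^{-L\alpha^2/2}=e^{-u}.$$
Outside the two exceptional events, use (14) on $\{t\le s_0\}$ and the bound $|\mathcal E_ny|\le|y|$ from Lemma 2(a) on its complement. This yields
$$n\|\mathcal E_ny\|_\mu^2\le\Big(\frac\gamma{1-\alpha}+L\Big)|y|^2,$$
which is (7). The asymptotic bound follows with $u=(\log n)^{1/2}$ and $\alpha=(\log n)^{-1/8}$.

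*Lower bounds.* If $y$ is the $i$th coordinate vector, then $w_i=\phi_i$. Hence
$$\Lambda_n\ge n\max_{1\le i\le n}\int_{\{t_i\le t<t_{i+1}\}}h(x,x_i)^2\,d\mu(x).$$
By Lévy's theorem on uniform spacings [22], $n\max_i(t_{i+1}-t_i)/\log n\to1$ in probability. This proves the bound involving $h_0$. On $[0,1]$ with continuous $h$, the integrand tends to one uniformly, which proves the last assertion. □

## Appendix B. Proof of Theorem 4

For a finite positive measure $\nu$ on the circle, define its Herglotz transform by
$$H_\nu(z)=\int\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\nu(\theta),\qquad |z|<1.$$
Let $\operatorname{disc}(\nu)$ be the supremum of $\big|\nu(\mathcal I)-|\mathcal I|/2\pi\big|$ over all arcs $\mathcal I$. We use the following smoothing inequality, whose contour argument goes back to Pleijel [23].

**Lemma 7.** *Let $0<\eta\le1/2$. If $|H_\nu(z)-1|\le\eta/(1-|z|)$ for $|z|\le1-\eta$, then $\operatorname{disc}(\nu)\le C\eta\log(1/\eta)$.*

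**Proof.** Put $s=1-\eta$. The Poisson integral $\operatorname{Re}H_\nu$ is at most $2$ on $|z|=s$. Hence every arc of length $\eta$ has mass at most $C\eta$. The Poisson average of $\mathbf 1_{\mathcal I}$ at radius $s$ differs from $\mathbf 1_{\mathcal I}$ by at most $C\eta/(\eta+\operatorname{dist}(\cdot,\partial\mathcal I))$. Summing over arcs of length $\eta$, we get
$$\Big|\nu(\mathcal I)-\frac1{2\pi}\int_{\mathcal I}\operatorname{Re}H_\nu(se^{i\theta})\,d\theta\Big|\le C\eta\log(1/\eta).$$

The function $(H_\nu(z)-H_\nu(0))/z$ is holomorphic. It is bounded by $C\eta/(1-|z|)$ on $|z|\le s$, by the hypothesis for $|z|\ge1/2$ and by the maximum principle inside. Its integral along the arc of radius $s$ equals the difference of its integrals along two radii. Therefore
$$\Big|\int_{\mathcal I}\big(H_\nu(se^{i\theta})-H_\nu(0)\big)\,d\theta\Big|\le C\eta\log(1/\eta).$$
Finally, $|H_\nu(0)-1|\le\eta$. □

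*Two spectral measures.* For each $j$, let $\nu_1$ place mass $1/(2n)$ at each of $\pm\theta_j$, and let $\nu_2$ place mass $\|\bar\psi_j\|_\mu^2/2$ there. Both measures have total mass at most one. The number $\delta/n$ lies between the $\nu_1$ masses of $(-\theta_\delta,\theta_\delta)$ and $[-\theta_\delta,\theta_\delta]$. The same holds for $V_n(\delta)$ and $\nu_2$. Hence
$$\Delta_n\le2\operatorname{disc}(\nu_1)+\operatorname{disc}(\nu_2).\tag{17}$$

For a complex matrix $M$, put $\omega(M)=\int b^TMb\,d\mu=\frac1n\operatorname{tr}(WM)$. Then
$$|\omega(M)|\le\frac{\Lambda_n}n\|M\|_1,\qquad |\omega(M)|\le\frac{\|W\|_2}n\big(\|M\|\,\|M\|_1\big)^{1/2}.\tag{18}$$
The eigenvalues of $S^{-1}$ are $2-2\cos\theta_j$. Consequently the matrix
$$\mathcal P=(1-z^2)\big((1-z)^2I+zS^{-1}\big)^{-1}$$
has eigenvalues $(1-z^2)/(1-2z\cos\theta_j+z^2)$, and
$$H_{\nu_1}(z)=\tfrac1n\operatorname{tr}\mathcal P,\qquad H_{\nu_2}(z)=\omega(\mathcal P).$$

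*Comparison with a triangular resolvent.* Put $a=1-|z|$ and
$$R=(I-zU)^{-1},\qquad \mathcal Q=R+R^T-I=I+\sum_{m\ge1}z^m\big(U^m+(U^T)^m\big).$$
Transposes are taken without conjugation. We have $\|R\|\le1/a$ and $\|\mathcal P\|,\|\mathcal Q\|\le2/a$. Since $U$ is strictly triangular, $\operatorname{tr}\mathcal Q=n$. Lemma 2(a) gives
$$|\omega(\mathcal Q)-1|\le\frac{\beta+\beta'}a,\qquad \beta':=\sup_{m\ge0}\omega\big(U^mD_*(U^T)^m\big).\tag{19}$$
By (6), the matrices defining $\beta'$ have trace norm at most $r+4ng$. Their operator norm is at most one.

Let $B=(1+z^2)I-z(U+U^T)$. It can be written in two ways:
$$B=(I-zU^T)(I-zU)+z^2D=(I-zU)(I-zU^T)+z^2D_*.$$
Multiply the first expression on the right by $R$ and the second by $R^T$. Adding the results and subtracting $B$ gives
$$B\mathcal Q=(1-z^2)I+z^2(DR+D_*R^T).$$
Also $S^{-1}=(I-U^T)(I-U)=2I-U-U^T-D$, so that $(1-z)^2I+zS^{-1}=B-zD$. It follows that
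$$\mathcal Q-\mathcal P=(B-zD)^{-1}\big[D(z^2R-z\mathcal Q)+z^2D_*R^T\big].\tag{20}$$

The matrix $B-zD$ is normal with eigenvalues $(e^{i\theta_j}-z)(e^{-i\theta_j}-z)$, so its inverse has norm at most $a^{-2}$. Insert in (20) the splittings of $D$ and $D_*$ that follow from (5). This writes $\mathcal Q-\mathcal P$ as a matrix of rank at most $2r$ plus a matrix of trace norm at most $16ng/a^3$. The singular values of $\mathcal Q-\mathcal P$ after the first $2r$ therefore sum to at most $16ng/a^3$. Each of the first $2r$ is at most $4/a$. Hence
$$\frac1n\|\mathcal Q-\mathcal P\|_1\le\frac{8r}{na}+\frac{16g}{a^3}.\tag{21}$$

*Convergence for every kernel.* Take $r=\lceil\sqrt n\rceil$. By (5) and Lemma 2, both $g$ and $\beta$ tend to zero in probability, and $\|W\|_2=O_P(\sqrt n)$. The second bound in (18) gives $\beta'\to0$ in probability. The same bound, with (19) and (21), shows that $H_{\nu_1}$ and $H_{\nu_2}$ tend to one in probability, uniformly on each disc $|z|\le1-\eta$. Apply Lemma 7 with an arbitrarily small fixed $\eta$. By (17), $\Delta_n\to0$ in probability.

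*The rate.* Let $r\ge1$ and $\Lambda=1+\Lambda_n$. The first bound in (18), with (19) and (21), gives
$$|H_{\nu_i}(z)-1|\le\frac{\beta+9\Lambda r/n}a+\frac{20\Lambda g}{a^3},\qquad i=1,2.$$
For $a\ge\eta$ the right side is at most $\eta/a$, where
$$\eta=2\beta+18\Lambda r/n+(40\Lambda g)^{1/3}.$$
Note that $\eta\ge1/n$. If $\eta\le1/2$, Lemma 7 and (17) give $\Delta_n\le C\eta\log n$. If $\eta>1/2$ and $n\ge2$, the same bound holds because $\Delta_n\le2$. Finally, Theorem 3, Lemma 2(b) and (5) give
$$\eta=O_P\big((r/n+\tau_r^{1/3})\log n\big),$$
with constants independent of $r$. Choosing the minimizing $r$, which is deterministic, proves (8). □
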